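# Forging Feature Rankings with Algebraic Adversarial Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

An algebraic adversarial attack moves an input by a symmetry of the first layer of a neural network. Every neuron keeps its value, but the integrated gradients explanation changes. We ask whether the adversary can dictate the order of importance of the $n$ features. For an arbitrary network whose first layer has rank $r$, and a uniformly random orthonormal basis of features, we find sharp answers. Almost every ranking can be forged when $r$ is below $\frac{4}{3\pi^2}\log^3 n$, and almost none when $r$ is above it. All $n!$ rankings can be forged up to a random rank, distributed asymptotically as $\frac{4}{\pi^2}Z^2\log^2 n$ with $Z$ standard normal. We also determine the size of the forged input up to logarithmic factors.

## 1 Introduction

Neural networks are often audited through attribution methods such as integrated gradients [3]. An analyst usually reads an attribution as a ranking, with the features sorted by the absolute value of their scores. An adversary who controls this ranking controls what the analyst concludes.

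Simpson et al. [1, 2] introduced attacks on explanations that require no optimisation. If the first weight matrix $W$ has rank $r<n$, the network is invariant under a Lie group $P_W\ltimes\ker W$, and acting with this group changes integrated gradients. Their theory shows that the explanation changes. It does not say whether the adversary can choose the outcome. We ask: *which feature rankings occur in the orbit of an input?*

The orbit has dimension $n-r$, so one might expect the adversary to keep control until $r$ is comparable with $n$. In fact control is lost when $r$ is a power of $\log n$. A feature with a very small gradient needs a very large perturbation to reach its prescribed place, and the other features must hide that perturbation from all $r$ neurons.

We make three contributions. They hold for every depth and every choice of weights, with the features given by a random orthonormal basis.

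1. A typical ranking ceases to be forgeable at $r=\frac{4}{3\pi^2}\log^3n$ (Theorem 3.4).
2. The first unforgeable ranking appears at order $\log^2n$, with an explicit limit law (Theorem 3.5).
3. Below the first threshold, we find the distance from the base-point that forging requires, up to logarithmic factors (Theorem 6.1).

Section 2 reviews earlier work and Section 3 states the two thresholds. Section 4 proves that forging fails above them, and Section 5 constructs attacks below them. Section 6 treats the size of the attacks and Section 7 concludes. Two lemmas on vector balancing are proved in the Appendix.

## 2 Related Work

### 2.1 Attacks on Explanations

Ghorbani et al. [4] attack explanations by iterative optimisation, and measure success by the change in the feature ranking. Dombrowski et al. [5] optimise towards a prescribed explanation. Simpson et al. [1] add a kernel vector to an MNIST digit to steer its explanation towards another digit. We take from [1, 2] both the symmetry group and the definition of integrated gradients in an arbitrary orthonormal basis. Kim [6] studies a different group, the rescalings of the parameters, and shows that it realises every raw gradient ranking of the components that can be rescaled independently.

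### 2.2 Orderings and Random Subspaces

The number of orderings of *signed* coordinates that occur in a generic subspace is classical [7, 8]. Kabluchko, Vysotsky and Zaporozhets [9] count the Weyl chambers met by a generic subspace and obtain transitions at codimension of order $\log n$. Tikhomirov and Youssef [10] apply Gordon's escape theorem [11] to the related absorption problem for random walks. For a single convex cone, the transition occurs at the statistical dimension [12].

A ranking by absolute value is a non-convex union of $2^n$ Weyl chambers, and these results do not locate its threshold. Indeed, the number of chambers met exceeds $n!$ up to codimension of order $n/\log n$. Gordon's theorem still gives an obstruction. We evaluate that obstruction and show that it is attained. To our knowledge, neither of the resulting thresholds was known.

Our proofs use the cycle description of concave majorants due to Spitzer and Brunk [13, 14], and the vertex rounding of Beck and Fiala [15]. We also use a second moment argument in the spirit of work on random subset sums and Gaussian discrepancy [16, 17].

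## 3 Algebraic Attacks and Feature Rankings

Let $F(x)=f(Wx+b_0)$, where $f$ is real-valued and continuously differentiable and $W$ has rank $1\le r<n$. Let $\mathcal W$ be the row space of $W$, and let $P_W=\{g\in\mathrm{GL}_n(\mathbb R):Wg=W\}$. Fix an input $x$ and a base-point $x'$ with $F(x)\ne F(x')$, and put
$$u=x-x',\qquad q=\int_0^1\nabla F(x'+tu)\,dt .$$
Then $q\in\mathcal W$ and $\langle q,u\rangle=F(x)-F(x')\neq0$. Integrated gradients in the direction of a unit vector $v$ is $\mathrm{IG}_v(x,x',F)=\langle q,v\rangle\langle u,v\rangle$.

**Proposition 3.1.** *The orbit of $x$ under $P_W\ltimes\ker W$ is $x+\ker W$. For $\tilde x$ in this orbit,*
$$\mathrm{IG}_v(\tilde x,x',F)=\langle q,v\rangle\langle\tilde x-x',v\rangle.\tag{1}$$

*Proof.* The group preserves $Wx$ and contains the translations by $\ker W$. The gradient $\nabla F(y)=W^t\nabla f(Wy+b_0)$ depends only on $Wy$, so $q$ is constant on the orbit. ∎

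**Remark 3.2.** The same formula for $\nabla F$ shows that Smooth Grad, with a fixed basis and noise distribution, is constant on the orbit. So, contrary to [1, Section 5.3], this group does not attack it. Below we use only (1), with $q\in\mathcal W$ and $\langle q,u\rangle\ne0$. Our results therefore also cover ReLU networks and Gradient × Input whenever the attributions have non-zero sum.

**Definition 3.3.** Fix an orthonormal basis $v_1,\dots,v_n$. A *ranking* is a permutation $\sigma$ of $\{1,\dots,n\}$. It is *forgeable* if, for some $\tilde x$ in the orbit of $x$, the scores $a_i=\mathrm{IG}_{v_i}(\tilde x,x',F)$ satisfy
$$|a_{\sigma(1)}|>|a_{\sigma(2)}|>\dots>|a_{\sigma(n)}|.$$
We write $\Theta_n$ for the fraction of the $n!$ rankings that are forgeable.

The definition places no bound on $\|\tilde x-x\|_\infty$, so our impossibility results hold for every error threshold.

### 3.1 The Two Thresholds

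For each $n$, take an arbitrary triple $(F,x,x')$ as above, of rank $r=r(n)$. Draw the basis from Haar measure on $\mathrm O_n$. Logarithms are natural.

**Theorem 3.4.** *Suppose that $r/\log^3n\to\rho\in[0,\infty]$. Then, in probability,*
$$\Theta_n\to1\quad\text{if }\rho<\frac4{3\pi^2},\qquad\qquad\Theta_n\to0\quad\text{if }\rho>\frac4{3\pi^2}.$$

**Theorem 3.5.** *Suppose that $r/\log^2n\to\rho\in[0,\infty]$, and let $Z$ be standard normal. Then*
$$\mathbb P(\text{every ranking is forgeable})\to\mathbb P\Big(\frac4{\pi^2}Z^2>\rho\Big).$$

**Remark 3.6.** Both theorems hold in the standard basis if $(F,x,x')$ is random with an $\mathrm O_n$-invariant law. An example is a Gaussian matrix $W$ with fixed $f$, base-point zero and an independent isotropic input.

### 3.2 Gaussian Coordinates

Throughout, $\ell=\log n$ and $\kappa=\sqrt{2/\pi}$. We write $\odot$ for the coordinatewise product, and "w.h.p." for "with probability tending to one".

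Express all vectors in the random basis. Then $(\mathcal W,q,u)$ is a uniformly rotated copy of a fixed triple. Multiplying $q$ by an independent positive scalar changes no ranking, so we may assume that $q$ is standard Gaussian. Given $q$, the law of $(\mathcal W,u)$ is invariant under the orthogonal maps that fix $q$.

In particular, $\mathcal W\cap q^\perp$ is a uniform subspace of $q^\perp$ of dimension $d=r-1$. We may therefore realise $\mathcal W$ as the row space of an $r\times n$ standard Gaussian matrix $\Gamma$ with first row $q$. Put
$$w_i=1/|q_i|,\qquad V_i=\Gamma e_i/q_i=(1,\,w_i\xi_i).$$
The $\xi_i$ are independent standard Gaussian vectors in $\mathbb R^d$, independent of $w$. By (1), a score vector $a$ occurs on the orbit exactly when
$$\sum_{i=1}^na_iV_i=\Gamma u.\tag2$$
The corresponding input satisfies $|\tilde x_i-x_i'|=|a_i|w_i$. By exchangeability, $\mathbb E\Theta_n$ is the probability that the identity ranking is forgeable.

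For comparison, we record the count for signed scores, which follows the classical argument [7, 8, 9].

**Proposition 3.7.** *Almost surely, exactly $\sum_{j\ge r}{n\brack j}$ orderings $a_{\sigma(1)}>\dots>a_{\sigma(n)}$ occur on the orbit. Here ${n\brack j}$ is the number of permutations with $j$ cycles.*

*Proof.* Let $\alpha q\neq0$ be the projection of $u$ onto $\mathbb Rq$. Fix a partition of the features into $j<n$ blocks. The vectors $y\in q^\perp$ for which $q\odot(y+\alpha q)$ is constant on blocks form an affine space of dimension $j-1$. It avoids the origin, because the $q_i^2$ are distinct.

The uniformly rotated affine space $u-\alpha q+\ker W$, of codimension $r-1$ in $q^\perp$, is therefore almost surely in general position with respect to it. The two meet in dimension $j-r$ if $j\geq r$, and are disjoint otherwise. Hence the hyperplanes $a_i=a_j$ cut out on the orbit an arrangement whose intersection poset consists of the partitions with at least $r$ blocks.

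By Zaslavsky's theorem [8], the number of regions is the sum of the absolute Möbius values of this poset. The partitions with $j$ blocks contribute ${n\brack j}$. ∎

The number of cycles of a uniform permutation has mean and variance $\ell+O(1)$. The threshold for signed orderings is therefore $r=\log n$.

## 4 The Geometry of a Ranking

Label the features so that the ranking under consideration is the identity. Define
$$C=\{b\odot w:b_1\ge\dots\ge b_n\ge0\},\qquad\Phi(h)=\max\{\langle h,m\rangle:m\in C,\ \|m\|_2=1\}.$$
If $\tilde x$ forges the ranking, then the vector of absolute values $|\tilde x-x'|$ lies in $C$. The *width* of the ranking is
$$\omega=\mathbb E\big[\Phi(|\eta|)\mid w\big],$$
where $\eta$ is an independent standard Gaussian vector in $\mathbb R^n$.

**Proposition 4.1.** *Consider a ranking that depends only on $q$. Suppose that $r\to\infty$ and that $\omega\le\ell^2$ w.h.p. Then for each $\delta>0$,*
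$$\mathbb P\big(\text{the ranking is forgeable and }\sqrt r\ge(1+\delta)\omega\big)\to0 .$$

*Proof.* Let $T$ be the set of unit vectors $y$ with $|y|\in C$. Then $\max_{y\in T}\langle\eta,y\rangle=\Phi(|\eta|)$.

Before rotating, choose an $(r-2)$-dimensional subspace $E$ orthogonal to $\ker W$, $u$ and $q$. If the ranking is forgeable, some $y\in T$ is orthogonal to $E$. Given $q$, the space $E$ is uniform in $q^\perp$. It thus has the law of the row space of $G(\mathrm{Id}-\hat q\hat q^t)$, where $\hat q=q/\|q\|_2$ and $G$ is an independent $(r-2)\times n$ standard Gaussian matrix. It suffices to exclude
$$Gy=\langle\hat q,y\rangle\,G\hat q\quad\text{for some }y\in T.\tag3$$

Gordon's inequality [11] states that $\mathbb E_G\min_{y\in T}\|Gy\|_2\ge\mathbb E\|Ge_1\|_2-\omega$. The minimum is 1-Lipschitz in $G$, so it is at least $\sqrt r-\omega-O_{\mathbb P}(1)$.

By Jensen's inequality, $\|y\|_1\le\Phi(\mathbf 1)\le\omega/\kappa$ on $T$. Also $\|\hat q\|_\infty=O_{\mathbb P}(\sqrt{\ell/n})$. The right side of (3) therefore has norm $o_{\mathbb P}(\sqrt r)$, uniformly on $T$. This excludes (3) w.h.p. on the event $\sqrt r\ge(1+\delta)\omega$. ∎

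### 4.1 Computing the Width

Let $h_1,h_2,\dots$ be positive i.i.d. variables, independent of $w$, with mean $\mu$ and all moments finite. We will take $h_i=1$ or $h_i=|\eta_i|$. For a set $B$ of features, put
$$Z_B=\frac{|B|}{\|w_B\|_2},\qquad\psi_B=\frac{\sum_{i\in B}h_iw_i}{\|w_B\|_2},$$
where $w_B$ is the restriction of $w$ to $B$. We write $Z_k,\psi_k$ when $B=\{1,\dots,k\}$.

**Lemma 4.2.** *The variable $Z_k$ has the law of $|Z|$. For each $p<\infty$, the difference $\psi_k-\kappa\mu Z_k\log k$ is bounded in $L^p$, uniformly in $k$.*

*Proof.* The variable $w_i^2=q_i^{-2}$ has the Lévy distribution, which is strictly stable of index $1/2$. Hence $\sum_{i\le k}w_i^2$ has the law of $k^2/Z^2$.

The density of $w_i$ is $\kappa t^{-2}e^{-1/(2t^2)}$. Put $X_i=k^{-1}h_iw_i1_{\{w_i\le k\}}$. Then
$$\sum_{i\le k}\mathbb EX_i=\kappa\mu\log k+O(1),\qquad\sum_{i\le k}\mathbb EX_i^p=O_p(1)\quad(p\ge2).$$
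By Rosenthal's inequality, $\sum X_i-\kappa\mu\log k$ is bounded in every $L^p$. By Cauchy–Schwarz,
$$0\le\psi_k-Z_k\sum_{i\le k} X_i\le\Big(\sum_{i\le k} h_i^21_{\{w_i>k\}}\Big)^{1/2}.$$
The right side is bounded in every $L^p$, since $\mathbb P(w_i>k)\le1/k$. ∎

Draw the planar path with successive steps $(w_i^2,h_iw_i)$, $i\leq n$. The edges of its least concave majorant split the features into intervals, which we call *blocks*. For $i$ in a block $B$, let
$$\beta_i=\frac{\sum_{j\in B}h_jw_j}{\|w_B\|_2^2}$$
be the slope of that edge. The sequence $\beta$ is positive and non-increasing.

**Lemma 4.3.**

1. *We have $\Phi(h)^2=\|\beta\odot w\|_2^2=\sum_B\psi_B^2$, where the sum is over blocks.*
2. *The blocks, as unordered collections of steps, have the same joint law as the cycles of an independent uniform permutation of the steps.*
3. *In probability, $\Phi(h)^2/\ell^3\to\kappa^2\mu^2/3$.*

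*Proof.* (1) The partial sums of $h_iw_i-\beta_iw_i^2$ are non-positive, and vanish at the ends of blocks. For $m=b\odot w\in C$, summation by parts gives $\langle h,m\rangle\le\langle\beta\odot w,m\rangle$, with equality when $b=\beta$. Now apply Cauchy–Schwarz.

(2) This is the Spitzer–Brunk bijection [13, 14]. Almost surely, distinct non-empty sets of steps have sums of distinct slopes. Given a permutation, each cycle then has exactly one starting point from which its path stays below its chord. List the cycles from these starting points, in order of decreasing slope. The result is an ordering of the steps whose blocks are the cycles. Reading blocks as cycles inverts the construction. The claim follows because the steps are exchangeable.

(3) A uniform permutation has on average $1/k$ cycles of length $k$. It has on average at most $1/(jk)$ ordered pairs of distinct cycles of lengths $j$ and $k$. Distinct cycles carry independent steps, so Lemma 4.2 gives
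$$\mathbb E\,\Phi(h)^2=\sum_{k\le n}\frac{\mathbb E\psi_k^2}k=\frac{\kappa^2\mu^2}3\ell^3+O(\ell^2),\qquad\operatorname{Var}\big(\Phi(h)^2\big)\le\sum_{k\le n}\frac{\mathbb E\psi_k^4}k=O(\ell^5).$$
Chebyshev's inequality completes the proof. ∎

### 4.2 Rankings That Cannot Be Forged

*Proof of Theorem 3.4 for $\rho>4/(3\pi^2)$.* Take the identity ranking. The map $\eta\mapsto\Phi(|\eta|)$ is 1-Lipschitz, so $\omega=\Phi(|\eta|)+O_{\mathbb P}(1)$. Lemma 4.3 with $\mu=\kappa$ gives
$$\omega^2/\ell^3\to\kappa^4/3=4/(3\pi^2)$$
in probability. By Proposition 4.1, $\mathbb E\Theta_n\to0$. ∎

*Proof of the upper bound in Theorem 3.5.* We may assume that $\rho>0$. Take the ranking that lists the features by increasing $|q_i|$, and relabel so that $w_1>\dots>w_n$. For $h=\mathbf 1$ the steps have increasing slopes $1/w_i$, so there is a single block. Lemmas 4.2 and 4.3(1) give $\Phi(\mathbf 1)=\kappa Z_n\ell+O_{\mathbb P}(1)$.

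A unit vector $m=b\odot w\in C$ has $b_1\le1/w_1$. Summation by parts yields
$$\langle|\eta|,m\rangle\le\kappa\Phi(\mathbf 1)+\frac1{w_1}\max_k\Big|\sum_{i\le k}w_i(|\eta_i|-\kappa)\Big|.$$
By Doob's inequality, the last term has conditional mean at most $2\|w\|_2/w_1=2n\min_i|q_i|/Z_n=O_{\mathbb P}(1)$. Thus $\omega\le\kappa^2Z_n\ell+O_{\mathbb P}(1)$. Applying Proposition 4.1 and letting $\delta\to0$, we obtain
$$\limsup_{n\to\infty}\mathbb P(\Theta_n=1)\le\mathbb P(\kappa^4Z^2>\rho).\qquad∎$$

## 5 Constructing the Attacks

The adversary first chooses magnitudes $b_i$ for the scores, then chooses signs that nearly solve (2), and finally corrects the magnitudes slightly. The following proposition does this simultaneously for all rankings compatible with $b$.

**Proposition 5.1.** *Fix $\delta\in(0,1)$ and let $\ell^{3/2}\le r\le\ell^3$. Condition on $w$, and suppose that $n^{-1}\le w_i\le n^2$ for all $i$. Let $b$ be a vector of positive integers and $J$ a set of features, both determined by $w$. Put $m=b\odot w$, and assume:*

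- *(a) at least $n/10$ features outside $J$ have $b_i=1$ and $1/2\le w_i\le1$;*
- *(b) $\|b\|_\infty+\|b_J\|_1\le n\ell^{-2}$ and $\|m_J\|_\infty\le2n\ell^{-6}$;*
- *(c) $\kappa\|m_J\|_1\ge\sqrt r\,\big((1+\delta)\|m\|_2+3\|m_J\|_2\big)$.*

*Then the following holds w.h.p., uniformly in these data. For every ranking along which $b$ is non-increasing, and every $z\in\mathbb R^r$ with $\|z\|_2\le n\ell^{-2}$, there is a vector $\tilde a$ with that ranking such that $\sum_i\tilde a_iV_i=z$ and $|\tilde a_i|\le2b_i$.*

*Proof.* Call the first three features of the ranking and its last feature *special*. There are at most $n^4$ choices for them. It therefore suffices to fix one choice, and to treat all rankings with that choice on an event of probability $1-O(n^{-5})$. Label the special features $1,2,3,n$. By (a), $b_n=1$.

*Partition of the features.* From the non-special features in (a), reserve the following disjoint families:

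- a set $P$ of $\lceil4n\ell^{-2}\rceil$ features;
- $\lfloor n/30\rfloor$ *coarse pairs*;
- $4r$ *groups*, each of $2M$ pairs, where $M=\lceil\ell^{27}\rceil$.

The two members of a pair always receive opposite signs. A pair $\{i,j\}$ thus contributes $\pm(V_i-V_j)=\pm(0,c\zeta)$, where $c\in[1/2,2]$ and $\zeta$ is standard Gaussian in $\mathbb R^d$.

Let $J'$ be the non-special part of $J$. Let $H$ consist of all features that are neither reserved nor in $J'$, except for feature $n$. Set $s_1=1$ and $s_2=s_3=-1$. Choose each further sign on $H$ opposite to the running sum of the $s_ib_i$, so that $|\sum_Hs_ib_i|\le2\|b\|_\infty$. These choices do not depend on the $\xi_i$.

*The good event.* Put $\tau=e^{-\ell^5}$. We require the following.

1. Every $\xi_i$ and every $\zeta$ has norm at most $2\sqrt r$.
2. For $t=\pm1$, and hence for all $|t|\le1$, we have $\|\sum_Hs_im_i\xi_i+tm_n\xi_n\|_2\le(1+\delta)\sqrt r\|m\|_2$.
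3. The conclusion of Lemma A.1 holds for $J'$, and for the coarse pairs.
4. At least $r+1$ groups are *good*, meaning that they satisfy the conclusion of Lemma A.2.
5. Each $V_i$ is at distance at least $n^{-2r}$ from the span of any $r-1$ of the others.

By Gaussian concentration, Lemmas A.1 and A.2, and Hoeffding's inequality, conditions 1–4 fail with probability $O(ne^{-\delta^2r/2})$.

For condition 5, fix the other vectors and a unit normal $\theta$ to their span. Then $X=\langle\theta,V_i\rangle$ is Gaussian with $\mathbb EX^2\ge n^{-2}$. A Gaussian variable of any mean satisfies $\mathbb P(|X|\le t)=O(t/\sqrt{\mathbb EX^2})$. A union bound gives failure probability $O(n^{r+1-2r})$. Since $r\ge\ell^{3/2}$, both bounds are $O(n^{-5})$.

The rest of the proof is deterministic. Fix $z$ and the ranking, and relabel so that the ranking is the identity. Choose $a_n\in[-1,1]$ with
$$z_1-a_n\in\sum_{i<n}b_i+2\mathbb Z,$$
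and choose a sign $s_n$ with $a_n=s_n|a_n|$. For $i<n$ we will take $a_i=s_ib_i$. The *residual* is $\sum a_iV_i-z$, summed over the features assigned so far. Initially these are $H\cup\{n\}$.

*Step 1: cancelling the large terms.* By condition 2, the last $d$ coordinates of the residual have norm at most $(1+\delta)\sqrt r\|m\|_2+n\ell^{-2}$. By (b) and (c), the radius $R$ of Lemma A.1 for $J'$ is at least $(1+\delta)\sqrt r\|m\|_2-8n\ell^{-6}$. The rounding error in that lemma is at most $4r^{3/2}n\ell^{-6}=o(n)$. Suitable signs on $J'$ therefore reduce the norm of these coordinates to $o(n)$.

*Step 2: the first coordinate.* By the choice of $a_n$, the first coordinate of the residual is an integer with the parity of $|P|$. By (b), its absolute value is at most $|P|$. Choose signs on $P$ that make it zero. Set aside $r+1$ good groups, and give arbitrary signs to the pairs in all other groups. These choices change the last $d$ coordinates by $O(\sqrt r\,|P|+r^{3/2}M)=o(n)$. Only pairs remain, so the first coordinate stays zero.

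*Step 3: the coarse pairs.* For these pairs, the radius in Lemma A.1 is at least a positive constant times $n$. Suitable signs reduce the norm of the residual to at most $4r^{3/2}\le\ell^5$.

*Step 4: the good groups.* One of the $r+1$ groups set aside contains none of the features $1,\dots,r$. Sign each of the other $r$ groups so that its sum has norm at most $2\tau$.

Write $S_j=\sum_{i\le j}s_iV_i$. The vectors $S_1,\dots,S_r$ are now determined. Their first coordinates have absolute value at most $r$, and those of $S_1$ and $S_3$ are $1$ and $-1$. Hence there are $\lambda_1,\dots,\lambda_r\in[1,r^2+1]$ such that
$$p=n^{-3}\sum_{j\le r}\lambda_jS_j$$
has first coordinate zero. Since $w_i\le n^2$, we have $\|p\|_2=o(1)$. Sign the last group so that
$$\Big\|\sum_{i\le n}a_iV_i-z+p\Big\|_2\le2\tau.$$

*Step 5: an exact solution without ties.* The vector
$$e=\sum_{i\le n}a_iV_i-z+p+\tau\sum_{j\le n}S_j$$
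has norm at most $n^5\tau$. By condition 5, the vectors $V_1,\dots,V_r$ form a basis in which the coefficients of $e$ have absolute value at most $n^{2r+5}\tau$. Therefore $e=\sum_{j\le r}\nu_jS_j$ with $|\nu_j|\le2n^{2r+5}\tau<n^{-3}$. Define
$$\tilde a_i=s_i\Big(|a_i|+(n+1-i)\tau+\sum_{i\le j\le r}(n^{-3}\lambda_j-\nu_j)\Big).$$
Then $\sum_i\tilde a_iV_i=z$. The quantities in brackets are positive, strictly decreasing, and at most $b_i+1$. ∎

To apply the proposition, take $z=t\Gamma u$ with $t=n\ell^{-2}/\|\Gamma u\|_2$. Then $\tilde a/t$ solves (2), so the ranking is forgeable. If $r<\ell^{3/2}$, we append independent Gaussian rows to $\Gamma$, and zeros to $z$, until there are $\lceil\ell^{3/2}\rceil$ rows. This changes neither of the limits $\rho$.

The bounds $n^{-1}\le w_i\le n^2$ hold w.h.p. In both applications below, $b_i=1$ for $i>n/2$ and $w_i>1$ on $J$. Since $\mathbb P(1/2\le w_i\le1)>1/4$, hypothesis (a) also holds w.h.p.

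### 5.1 Forging Every Ranking

*Proof of the lower bound in Theorem 3.5.* We may assume that $\rho<\infty$. Take $b=\mathbf 1$, which is compatible with every ranking, and
$$J=\{i:\ell^6\le w_i\le n\ell^{-8}\}.$$
Then $\mathbb E|J|\le n\ell^{-6}$, so (b) holds w.h.p.

From the density of $w_i$, the sum $\|w_J\|_1$ has mean $\kappa n(\ell-O(\log\ell))$. Its variance is at most $\mathbb E\|w_J\|_2^2\le n^2\ell^{-8}$. Also $\|w\|_2=n/Z_n$. Outside an event of probability $o(1)$, hypothesis (c) therefore holds whenever
$$\kappa^2Z_n\ell\ge(1+2\delta)\sqrt r.$$
Letting $\delta\to0$ gives $\liminf\mathbb P(\Theta_n=1)\ge\mathbb P(\kappa^4Z^2>\rho)$. ∎

### 5.2 Forging a Typical Ranking

*Proof of Theorem 3.4 for $\rho<4/(3\pi^2)$.* We forge the identity ranking. Form the blocks and slopes $\beta_i$ of the first $\lfloor n/2\rfloor$ features with $h=\mathbf 1$, and put $\beta_i=0$ for the other features. By Lemma 4.3,
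$$D:=\|\beta\odot w\|_1=\|\beta\odot w\|_2^2=\sum_B\psi_B^2=\Big(\frac{\kappa^2}3+o_{\mathbb P}(1)\Big)\ell^3.$$
Set
$$b_i=1+\lfloor n\min(\beta_i,\ell^{-3})\rfloor,$$
which is non-increasing. A feature $i$ in a block of size $k$ is placed in $J$ if
$$k\beta_i\le\ell^2\qquad\text{and}\qquad\ell^6\le w_i\le k\ell^{-8}.$$
On $J$ we have $\beta_iw_i\le\ell^{-6}$ and $\beta_i\le\ell^{-12}$. Hence $n\beta_iw_i\le m_i\le2n\ell^{-6}$ there.

We claim that
$$\mathbb E\sum_{i\notin J}\beta_iw_i=O(\ell^2\log\ell).\tag4$$
The contribution of a block is a symmetric function of its steps. By Lemma 4.3(2), and since $\sum_{k\le n}1/k=O(\ell)$, it suffices to bound its mean by $O(\ell\log\ell)$ for $k\le n$ independent steps. The common slope $\beta$ of such a block satisfies $k\beta=\psi_kZ_k$, which is $O(\ell)$ in every $L^p$. There are three ways to fall outside $J$.

- The event $k\beta>\ell^2$ has probability $O(\ell^{-2})$, and the whole block contributes $\psi_k^2$. By Cauchy–Schwarz, the mean loss is $O(\ell)$.
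- The features with $w_i>k$ contribute at most $\psi_k\,|\{i:w_i>k\}|^{1/2}$, which has mean $O(\ell)$.
- The features with $w_i\le k$ and $w_i\notin[\ell^6,k\ell^{-8}]$ contribute $k\beta U$, where $U$ is the sum of their weights divided by $k$. From the density of $w_i$, the variable $U$ has mean $O(\log\ell)$ and variance $O(1)$. The mean loss is $O(\ell\log\ell)$.

This proves (4), and so $\|m_J\|_1\ge(1-o_{\mathbb P}(1))nD$.

For every $i$ we have $m_i\le n\beta_iw_i+w_i$. By Lemma 4.2, $\|w\|_2=O_{\mathbb P}(n)$ and $\|w\|_1=O_{\mathbb P}(n\ell)$. Consequently
$$\|m\|_2\le(1+o_{\mathbb P}(1))\,n\sqrt D,\qquad\|m\|_1=O_{\mathbb P}(n\ell^3).\tag5$$
It follows that $\|b_J\|_1\le\ell^{-6}\|m\|_1=O_{\mathbb P}(n\ell^{-3})$, so (b) holds w.h.p. It also follows that $\|m_J\|_2^2\le2n\ell^{-6}\|m\|_1=o_{\mathbb P}(n^2)$.

Thus (c) holds w.h.p. provided that $(1+\delta)^2\rho<\kappa^4/3$, which is true for small $\delta$. Proposition 5.1 gives $\mathbb E\Theta_n\to1$. ∎

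## 6 The Error Threshold

Let $u_{\mathcal W}$ be the orthogonal projection of $x-x'$ onto $\mathcal W$. This is the part of $x-x'$ that the network sees.

**Theorem 6.1.** *Suppose that $r/\log^3n\to\rho<4/(3\pi^2)$, and fix a ranking. Then w.h.p.*
$$\frac{\sqrt n\,\|u_{\mathcal W}\|_2}{\log^5n}\le\inf\|\tilde x-x'\|_\infty\le\inf\|\tilde x-x'\|_2\le\sqrt n\,\|u_{\mathcal W}\|_2\log^4n,$$
*where the infima are over the points of the orbit that forge the ranking.*

*Proof.* W.h.p. the singular values of $\Gamma$ lie in $[\sqrt n/2,2\sqrt n]$, and its columns have norm at most $2\ell^{3/2}$. In particular, $\|\Gamma u\|_2$ is within a factor of two of $\sqrt n\|u_{\mathcal W}\|_2$. By (5), the attack of Section 5.2 satisfies
$$\|\tilde x-x'\|_2\le2\|m\|_2/t=O_{\mathbb P}(\ell^{7/2})\|\Gamma u\|_2.$$

Conversely, let $y=\tilde x-x'$ for any forging point. Since $|y|\in C$,
$$\|y\|_1^2\le\Phi(\mathbf 1)^2\|y\|_2^2\le\Phi(\mathbf 1)^2\|y\|_1\|y\|_\infty.$$
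Lemma 4.3 now gives $\|\Gamma u\|_2=\|\Gamma y\|_2\le2\ell^{3/2}\|y\|_1=O_{\mathbb P}(\ell^{9/2})\|y\|_\infty$. ∎

The error $\|\tilde x-x\|_\infty$ used in [1] differs from $\|\tilde x-x'\|_\infty$ by at most $\|x-x'\|_\infty$. Forging a complete typical ranking therefore needs a large error threshold, unless the network sees very little of $x-x'$.

## 7 Conclusions and Future Work

Algebraic attacks exist whenever $r<n$, but exact control of the feature ranking ends much earlier. For rankings by absolute value, the first unforgeable ranking appears at order $\log^2n$, and the typical ranking becomes unforgeable at $\frac4{3\pi^2}\log^3n$. For signed scores, the typical ordering is already lost at $\log n$. Discarding the signs thus gives the adversary considerably more room. None of these thresholds depends on the later layers.

Our results are asymptotic and assume a random basis or an orthogonally invariant model. They do not cover a given trained network in the pixel basis. The construction also uses exhaustive search within each group of pairs, and we do not claim a polynomial running time. It remains to find the thresholds for partial rankings under a fixed error threshold, and for SHAP, which is not affine along the orbit in general.

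## References

[1] L. Simpson, F. Costanza, K. Millar, A. Cheng, C.-C. Lim and H. G. Chew, "Algebraic adversarial attacks on explainability models," arXiv:2503.12683, 2025.

[2] L. Simpson, F. Costanza, K. Millar, A. Cheng, C.-C. Lim and H. G. Chew, "Algebraic adversarial attacks on integrated gradients," arXiv:2407.16233, 2024.

[3] M. Sundararajan, A. Taly and Q. Yan, "Axiomatic attribution for deep networks," *ICML*, 2017.

[4] A. Ghorbani, A. Abid and J. Zou, "Interpretation of neural networks is fragile," *AAAI*, 2019.

[5] A.-K. Dombrowski et al., "Explanations can be manipulated and geometry is to blame," *NeurIPS*, 2019.

[6] B. J. Kim, "Same function, different gradients: Evaluating gradient reliability under reparameterization," arXiv:2611.02052, 2026.

[7] T. M. Cover, "The number of linearly inducible orderings of points in $d$-space," *SIAM J. Appl. Math.* 15, 1967.

[8] T. Zaslavsky, "Facing up to arrangements," *Mem. Amer. Math. Soc.* 154, 1975.

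[9] Z. Kabluchko, V. Vysotsky and D. Zaporozhets, "Convex hulls of random walks, hyperplane arrangements, and Weyl chambers," *Geom. Funct. Anal.* 27, 2017.

[10] K. Tikhomirov and P. Youssef, "When does a discrete-time random walk in $\mathbb R^n$ absorb the origin into its convex hull?" *Ann. Probab.* 45, 2017.

[11] Y. Gordon, "On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$," *Lecture Notes in Math.* 1317, 1988.

[12] D. Amelunxen, M. Lotz, M. McCoy and J. Tropp, "Living on the edge: Phase transitions in convex programs with random data," *Inf. Inference* 3, 2014.

[13] F. Spitzer, "A combinatorial lemma and its application to probability theory," *Trans. Amer. Math. Soc.* 82, 1956.

[14] H. D. Brunk, "A generalization of Spitzer's combinatorial lemma," *Z. Wahrscheinlichkeitstheorie* 2, 1964.

[15] J. Beck and T. Fiala, "'Integer-making' theorems," *Discrete Appl. Math.* 3, 1981.

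[16] G. Lueker, "Exponentially small bounds on the expected optimum of the partition and subset sum problems," *Random Structures Algorithms* 12, 1998.

[17] P. Turner, R. Meka and P. Rigollet, "Balancing Gaussian vectors in high dimension," *COLT*, 2020.

[18] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

## A Appendix

### Balancing Gaussian Vectors

**Lemma A.1.** *Let $m_1,\dots,m_N>0$, and let $\xi_1,\dots,\xi_N$ be independent standard Gaussian vectors in $\mathbb R^d$, with $d\le r$. Put $R=\kappa\|m\|_1-3\sqrt r\|m\|_2$. With probability at least $1-e^{-r/2}$, for every $p\in\mathbb R^d$ there are signs $s_i$ with*
$$\Big\|p+\sum_is_im_i\xi_i\Big\|_2\le\max(\|p\|_2-R,0)+r\max_im_i\|\xi_i\|_2.$$

*Proof.* The convex set $K=\{\sum t_im_i\xi_i:|t_i|\le1\}$ has support function $\sum m_i|\langle\theta,\xi_i\rangle|$. For a unit vector $\theta$, its mean is $\kappa\|m\|_1$. Symmetrisation and the contraction principle [18] give
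$$\mathbb E\sup_{\|\theta\|_2=1}\Big(\kappa\|m\|_1-\sum_im_i|\langle\theta,\xi_i\rangle|\Big)\le2\,\mathbb E\Big\|\sum_im_i\xi_i\Big\|_2\le2\sqrt r\|m\|_2.$$
The supremum is $\|m\|_2$-Lipschitz in $(\xi_i)$. Hence, with probability at least $1-e^{-r/2}$, the set $K$ contains the centred ball of radius $\max(R,0)$.

Let $p'$ be the point of that ball nearest to $-p$. A vertex of the polytope $\{t\in[-1,1]^N:\sum t_im_i\xi_i=p'\}$ has at most $d$ coordinates in $(-1,1)$. Round each of them to a nearest sign. ∎

**Lemma A.2.** *Let $d\le\ell^3$, $M=\lceil\ell^{27}\rceil$ and $\tau=e^{-\ell^5}$. Let $c_1,\dots,c_{2M}\in[1/2,2]$, and let $\zeta_1,\dots,\zeta_{2M}$ be independent standard Gaussian vectors in $\mathbb R^d$. For large $n$, with probability at least $1/2$, every point of norm at most $2\ell^5$ lies within $2\tau$ of a signed sum $\sum s_ic_i\zeta_i$.*

*Proof.* Sort the $c_i$ and deal them alternately into two halves. The sums of squares $\Lambda_1^2,\Lambda_2^2$ of the halves lie in $[M/4,4M]$ and differ by at most $4$.

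Fix the half $j$. For $s\in\{\pm1\}^M$, put $X_s=\Lambda_j^{-1}\sum s_ic_i\zeta_i$, summed over that half. The vectors $X_s$ and $X_{s'}$ are standard Gaussian, with correlation $\varrho=\Lambda_j^{-2}\sum c_i^2s_is_i'$. Let $\alpha=\sqrt{1-\tau^4}$, and consider the random probability measure
$$\nu=2^{-M}\sum_s\mathcal N(\alpha X_s,\tau^4\,\mathrm{Id}).$$
Let $\gamma$ be the standard Gaussian measure, and let $H_k$, $k\in\mathbb Z_{\geq0}^d$, be its orthonormal Hermite polynomials. By Mehler's formula, the coefficient of $H_k$ in $d\nu/d\gamma$ is $\alpha^{|k|}2^{-M}\sum_sH_k(X_s)$. Moreover $\mathbb E\,H_k(X_s)H_k(X_{s'})=\varrho^{|k|}$. Taking $s,s'$ independent and uniform, we obtain
$$\mathbb E\Big\|\frac{d\nu}{d\gamma}\Big\|_{L^2(\gamma)}^2=\mathbb E_{s,s'}(1-\alpha^2\varrho)^{-d}\le(1-M^{-1/3})^{-d}+\tau^{-4d}e^{-M^{1/3}/32}=1+o(1).$$
Here we used Hoeffding's bound $\mathbb P(\varrho>M^{-1/3})\le e^{-M^{1/3}/32}$. The total variation distance between $\nu$ and $\gamma$ therefore tends to zero in mean.

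A sample from $\nu$ has the form $\alpha X_s+\tau^2Y$, with $Y$ standard Gaussian. Its distance from $X_s$ is at most $\tau^4\|X_s\|_2+\tau^2\|Y\|_2$, which is w.h.p. less than $\tau/\Lambda_j$. Let $A_j$ be the $\tau$-neighbourhood of the signed sums of the half $j$. It follows that w.h.p. $A_j$ has measure at least $3/4$ under $\mathcal N(0,\Lambda_j^2\mathrm{Id})$, for both $j=1,2$.

On this event, let $\|p\|_2\le2\ell^5$. The set $p-A_2$ has measure at least $3/4$ under $\mathcal N(p,\Lambda_2^2\mathrm{Id})$. The Kullback–Leibler divergence of this law from $\mathcal N(0,\Lambda_1^2\mathrm{Id})$ is $O(\ell^{10}/M+d/M^2)=o(1)$. By Pinsker's inequality, both $A_1$ and $p-A_2$ have measure greater than $1/2$ under the latter law. They therefore intersect, so $p\in A_1+A_2$. ∎
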